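\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\evec}{\bm{a}}
\newcommand{\emat}{\bm{A}}
\newcommand{\newpoly}[1]{\mathcal{P}(#1)}
\newcommand{\cnns}[1]{\mathsf{C_{NNS}}(#1)}
\newcommand{\csage}[1]{\mathsf{C_{SAGE}}(#1)}
\newcommand{\cage}[1]{\mathsf{C_{AGE}}(#1)}
\DeclareMathOperator{\Sig}{\mathsf{Sig}}

\title{SAGE Decompositions of Least Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sums-of-AM/GM-Exponentials (SAGE) decomposition proves that a signomial is nonnegative by splitting it into nonnegative pieces, each with at most one negative term. Murray, Chandrasekaran, and Wierman showed that the pieces can always be chosen so that no terms cancel when they are added. We give a short proof of this sparsity-preservation theorem from the definitions: a decomposition of least total $\ell_1$ norm has no cancellation, by the triangle inequality. We also give self-contained proofs of their theorems on extreme rays and on Newton polytopes for which every nonnegative signomial is SAGE. None of the arguments uses relative entropy, convex duality, or a separation theorem for epigraphs.

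\vspace{1em}
\noindent\textbf{Keywords:} AM/GM inequality, cancellation-free decompositions, Newton polytopes, SAGE, signomials
\end{abstract}

\section{Introduction}

Lower bounds in optimization are often proved by writing a function as a sum of pieces whose nonnegativity is easy to check. The cost of finding such a proof depends on how many terms the pieces may contain. If terms can cancel in the sum, as they do for sums of squares, then a function with few terms may need a large certificate.

For \textit{signomials} $\vct{x}\mapsto\sum_{i=1}^m c_i\exp(\evec_i^\intercal\vct{x})$, Chandrasekaran and Shah \cite{CS} proposed taking the pieces to be nonnegative signomials with at most one negative coefficient. These are the \textit{AGE functions}, and their sums are the \textit{SAGE functions}. Murray, Chandrasekaran, and Wierman \cite{MCW} discovered that cancellation is never needed here. A SAGE function has a decomposition with one summand for each negative term, and these summands simply share out the positive terms.

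We regard this result \cite[Theorem 3]{MCW} as the main theorem of that paper. Its smaller convex programs, its conditions for SAGE to coincide with nonnegativity, and its structure theory for SAGE polynomials all depend on it. Our purpose is to give it a simpler proof.

\subsection{Our contributions}

Section \ref{sec:background} recalls the definitions and proves two elementary lemmas. The main theorem needs only the definitions.

Section \ref{sec:structure} proves the main theorem at full strength (Theorem \ref{thm:main}). We select a decomposition for which the sum of the absolute values of all coefficients is least. If two summands had opposite signs in some coordinate, then moving a small fraction of one into the other would lower that sum. The same section derives the description of extreme rays in \cite[Theorem 5]{MCW} from the inequality $e^t\ge 1+t$ (Theorem \ref{thm:rays}).

Section \ref{sec:newton} proves the two results on equality between SAGE and nonnegativity, \cite[Theorems 9 and 11]{MCW}, as Theorems \ref{thm:simplex} and \ref{thm:faces}. The summands are written down by a formula at the minimizer of a perturbed signomial, and the perturbation is then sent to zero.

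All four theorem statements are due to \cite{MCW}. No result from that paper, or from the later SAGE literature, is used in our proofs.

\subsection{Related work}

\subsubsection{Sparsity preservation}

The proof in \cite{MCW} is an elimination procedure. A first lemma removes, one at a time and in two cases, the summands that do not correspond to negative terms. A second lemma clears a pair of entries by solving a $4\times4$ linear system and checking the signs of its determinant and solution. That lemma is then applied in a forward sweep and a backward sweep over the matrix of summands.

For sums of nonnegative circuit polynomials, Wang \cite[Section 5]{Wang} obtained the corresponding result through sums of binomial squares, which requires integer exponents. Papp \cite[Theorem 3.2]{Papp} proved preservation of supports for polynomials by extending an optimal solution of a dual conic program one coordinate at a time. Katth\"an, Naumann, and Theobald \cite[Proposition 2.7]{KNT} deduce their more general statement from \cite{MCW}. The elimination proof is the simplest earlier proof of the full theorem that we know.

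The operation of transferring a multiple of one summand to another is taken from \cite{MCW}, and ruling out cancellation by minimizing total mass is a familiar device, for instance in network flows. We have not seen the two combined. Once they are, a single small transfer suffices, and both lemmas and both sweeps disappear. In exchange, our argument gives the decomposition as the solution of a convex minimization problem instead of by a finite sequence of row operations.

\subsubsection{Extreme rays and simplicial Newton polytopes}

In \cite{MCW}, extreme rays are analyzed through the relative entropy description of AGE functions and a lemma on decomposing convex combinations. A sharper classification appears in \cite{KNT}. Our proof reads the terms of an AGE function at its minimizer as an affine dependence among the exponents. This viewpoint goes back to Reznick's agiforms \cite{Reznick} and is used by Wang \cite{Wang} and by Forsg{\aa}rd and de Wolff \cite{FdW}; we claim only a short arrangement of it.

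The original proof of Theorem \ref{thm:simplex} combines sparsity preservation, strong duality, and a subgradient calculation in the dual relative entropy program. A simpler dual proof is given in \cite{KNT}. The simplest earlier proof we know is that of Averkov, Ellwanger, Theobald, and de Wolff \cite{AETW}, which also handles certain constraints. They change variables so that each negative term becomes convex, and then split an affine minorant of the sum by a separating hyperplane argument. Our proof is about as long as theirs, but needs only the AM/GM inequality, compactness, and the vanishing of a gradient at a minimum.

The idea of making all summands share a minimizer is due to Iliman and de Wolff \cite[Corollary 7.5]{IdW}, and was developed in \cite{Wang,FFT}. For several negative terms, those results require the negative exponents to be interior to the Newton polytope. We add a choice of origin and a perturbation that make this requirement unnecessary for simplices.

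\subsection{Notation and conventions}

We write $[m]=\{1,\ldots,m\}$ and $\|\vct{c}\|_1=\sum_i|c_i|$. Throughout, $\emat$ is a real $n\times m$ matrix whose columns $\evec_1,\ldots,\evec_m$ are distinct, and $\Sig(\emat,\vct{c})$ is the function $\vct{x}\mapsto\sum_i c_i\exp(\evec_i^\intercal\vct{x})$ on $\R^n$. Distinct exponentials are linearly independent, so we pass freely between a signomial and its coefficient vector.

The \textit{Newton polytope} $\newpoly{\emat}$ is the convex hull of the $\evec_i$. An exponent is \textit{extremal} if it is a vertex of $\newpoly{\emat}$. A \textit{circuit} is a minimal affinely dependent set, and a circuit is \textit{simplicial} if exactly one of its points is not a vertex of its convex hull.

\section{Background on SAGE Functions}\label{sec:background}

Section \ref{subsec:cones} contains everything required for the main theorem. The lemmas in Section \ref{subsec:lemmas} are used only for the other three theorems.

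\subsection{The AGE and SAGE cones}\label{subsec:cones}

The nonnegativity cone, the $k^{\text{th}}$ AGE cone, and the SAGE cone are
\begin{align*}
\cnns{\emat}&=\{\vct{c}\in\R^m:\Sig(\emat,\vct{c})(\vct{x})\ge0\text{ for all }\vct{x}\in\R^n\},\\
\cage{\emat,k}&=\{\vct{c}\in\cnns{\emat}:c_j\ge0\text{ for all }j\ne k\},\\
\csage{\emat}&=\cage{\emat,1}+\cdots+\cage{\emat,m}.
\end{align*}
The first two are intersections of closed half-spaces through the origin, so they are closed convex cones. Clearly $\R^m_+\subset\cage{\emat,k}\subset\csage{\emat}\subset\cnns{\emat}$. Translating all exponents by the same vector multiplies every signomial by a positive function, and so changes none of these cones.

\subsection{Minimizers and faces}\label{subsec:lemmas}

\begin{lemma}\label{lem:min}
Let $f$ be a signomial whose exponents lie in $L=\operatorname{span}\{\evec_j:j\in J\}$, and suppose $f(\vct{x})\ge\gamma+\epsilon\sum_{j\in J}\exp(\evec_j^\intercal\vct{x})$ on $\R^n$ for some $\gamma\in\R$ and $\epsilon>0$. If every nonzero $\vct{s}\in L$ has $\evec_j^\intercal\vct{s}>0$ for some $j\in J$, then $f$ has a global minimizer.
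\end{lemma}
\begin{proof}
Compactness of the unit sphere of $L$ gives $\delta>0$ with $\max_{j\in J}\evec_j^\intercal\vct{x}\ge\delta\|\vct{x}\|$ on $L$. Hence $f$ has compact sublevel sets in $L$ and attains its minimum there. Finally, $f(\vct{x})$ depends only on the orthogonal projection of $\vct{x}$ onto $L$.
\end{proof}

For a face $F$ of $\newpoly{\emat}$, let $f_F$ be the sum of those terms of $f=\Sig(\emat,\vct{c})$ whose exponents lie in $F$. The next fact is standard; compare \cite[Theorem 3.6]{Reznick}.

\begin{lemma}\label{lem:face}
If $f$ is nonnegative, then so is $f_F$. In particular, $c_j\ge0$ whenever $\evec_j$ is extremal.
\end{lemma}
\begin{proof}
Choose $\vct{s}$ and $b$ so that $\evec^\intercal\vct{s}\le b$ for $\evec\in\newpoly{\emat}$, with equality exactly on $F$. Then $f_F(\vct{x})=\lim_{t\to\infty}e^{-tb}f(\vct{x}+t\vct{s})\ge0$. For the second claim take $F=\{\evec_j\}$.
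\end{proof}

\section{The Structure of SAGE Decompositions}\label{sec:structure}

We first state the two structural theorems, and then prove each in its own subsection.

\subsection{Summary of results}

\begin{theorem}[{\cite[Theorem 3]{MCW}}]\label{thm:main}
Let $\vct{c}\in\csage{\emat}$, and assume that $N=\{i:c_i<0\}$ is nonempty. Then $\vct{c}=\sum_{i\in N}\vct{c}^{(i)}$, where each $\vct{c}^{(i)}$ lies in $\cage{\emat,i}$ and vanishes on $N\setminus\{i\}$.
\end{theorem}

In such a decomposition each negative term occurs in exactly one summand, and all other entries of the summands are nonnegative. Therefore nothing cancels, and an exponent with $c_j=0$ occurs in no summand. In particular, adding columns to $\emat$ never helps to certify a given signomial.

\begin{example}
With $t=e^x$, the signomial $1-t-t^2+t^3$ has the two SAGE decompositions
\[
(1-2t+t^2)+(t-2t^2+t^3)\qquad\text{and}\qquad
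\left(\tfrac23-t+\tfrac13t^3\right)+\left(\tfrac13-t^2+\tfrac23t^3\right).
\]
The first has cancellation and total $\ell_1$ norm $8$. The second has none, and its total norm $4$ is the least possible.
\end{example}

The second theorem identifies the supports of SAGE functions that cannot be decomposed further.

\begin{theorem}[{\cite[Theorem 5]{MCW}}]\label{thm:rays}
For any generator $\vct{c}$ of an extreme ray of $\csage{\emat}$, the set $\{\evec_i:c_i\ne0\}$ is a single point or a simplicial circuit.
\end{theorem}

\subsection{Proof of sparsity preservation (Theorem \ref{thm:main})}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The tuples $(\vct{c}^{(1)},\ldots,\vct{c}^{(m)})$ with $\vct{c}^{(i)}\in\cage{\emat,i}$ and $\sum_i\vct{c}^{(i)}=\vct{c}$ form a nonempty closed set. Choose one of least norm $\sum_i\|\vct{c}^{(i)}\|_1$. We claim that
\begin{equation}\label{eq:claim}
c^{(j)}_j<0\quad\Longrightarrow\quad c^{(i)}_j=0\ \text{ for all }i\ne j.
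\end{equation}
Otherwise $c^{(j)}_j<0<c^{(i)}_j$ for some $i\ne j$. Take $\epsilon\in(0,1)$ with $c^{(i)}_j+\epsilon c^{(j)}_j\ge0$, and replace $\vct{c}^{(i)}$ and $\vct{c}^{(j)}$ by
\[
\vct{c}^{(i)}+\epsilon\vct{c}^{(j)}\in\cage{\emat,i}
\qquad\text{and}\qquad
(1-\epsilon)\vct{c}^{(j)}\in\cage{\emat,j}.
\]
The first membership holds because $\cnns{\emat}$ is a convex cone and $\vct{c}^{(j)}$ is negative only in coordinate $j$. The sum is still $\vct{c}$, but the opposite signs in coordinate $j$ make the triangle inequality strict:
\[
\|\vct{c}^{(i)}+\epsilon\vct{c}^{(j)}\|_1+(1-\epsilon)\|\vct{c}^{(j)}\|_1<\|\vct{c}^{(i)}\|_1+\|\vct{c}^{(j)}\|_1 .
\]
This contradicts minimality and proves \eqref{eq:claim}.

If $j\in N$, then $c^{(j)}_j\le c_j<0$, so every other summand vanishes in coordinate $j$. If $j\notin N$, then $c^{(j)}_j\ge0$, since otherwise \eqref{eq:claim} would give $c_j=c^{(j)}_j<0$. The summands indexed outside $N$ are thus entrywise nonnegative and vanish on $N$. Adding them all to any one summand indexed in $N$ completes the proof.
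\end{proof}

The proof uses nothing about $\cnns{\emat}$ except that it is a closed convex cone. It therefore applies unchanged to signomials that are nonnegative on a given subset of $\R^n$, which includes the conditional SAGE cones of \cite{MCW2}. It even applies to a convex cone that is not closed, after passing to the subcone generated by the summands of one decomposition. That subcone is finitely generated and hence closed.

\subsection{Proof of the description of extreme rays (Theorem \ref{thm:rays})}

\begin{proof}[Proof of Theorem \ref{thm:rays}]
By extremality, $\vct{c}$ lies in a single cone $\cage{\emat,k}$. If $\vct{c}\ge\vct{0}$, then each term is SAGE by itself, so there is only one term. Assume then that $c_k<0$, and translate the exponents so that $\evec_k=\vct{0}$. The set $P=\{j:c_j>0\}$ is nonempty, and our signomial is
\[
f(\vct{x})=c_k+\sum_{j\in P}c_j\exp(\evec_j^\intercal\vct{x}).
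\]

Suppose a nonzero $\vct{s}\in\operatorname{span}\{\evec_j:j\in P\}$ had $\evec_j^\intercal\vct{s}\le0$ for all $j\in P$. At least one of these inequalities would be strict, so $g(\vct{x})=\lim_{t\to\infty}f(\vct{x}+t\vct{s})$ would be an AGE function obtained from $f$ by deleting at least one positive term. Then $f=g+(f-g)$ would contradict extremality. By Lemma \ref{lem:min}, $f$ therefore has a minimizer $\vct{z}$.

Put $\nu_j=c_j\exp(\evec_j^\intercal\vct{z})>0$ for $j\in P$, so that $\sum_{j\in P}\nu_j\evec_j=\nabla f(\vct{z})=\vct{0}$. Let $\vct{w}\in\R^P$ be any solution of $\sum_{j\in P}w_j\evec_j=\vct{0}$, scaled so that $|w_j|\le\nu_j$ for all $j$. With $\varphi(t)=e^t-1-t\ge0$, define
\[
f_\pm(\vct{x})=f(\vct{z})+\sum_{j\in P}(\nu_j\pm w_j)\,\varphi\big(\evec_j^\intercal(\vct{x}-\vct{z})\big)\ \ge\ 0 .
\]
The linear terms sum to zero, so $f_+$ and $f_-$ are signomials in which only the constant term can be negative. They are thus AGE functions, and their average is $f$. By extremality $f_+$ is a multiple of $f$, and so $\vct{w}$ is a multiple of $\vct{\nu}$.

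It follows that the affine dependences of $\{\evec_j\}_{j\in P}\cup\{\evec_k\}$ are exactly the multiples of $(\vct{\nu},-\sum_j\nu_j)$. This vector has no zero entry, so the set is a circuit. A point of the set lies in the convex hull of the others precisely when some dependence is negative at that point alone. We have $|P|\ge2$, because $\sum_j\nu_j\evec_j=\vct{0}$ and $\evec_j\neq\vct{0}$ for $j\in P$. Hence $\evec_k$ is the only such point, and the circuit is simplicial.
\end{proof}

\section{Newton Polytopes and Exactness of SAGE}\label{sec:newton}

This section treats conditions under which nonnegativity implies a SAGE decomposition. Section \ref{subsec:exact} states the result for simplices and deduces the result for partitions into faces. The simplex case is proved in Section \ref{subsec:simplexproof}.

\subsection{When nonnegative signomials are SAGE}\label{subsec:exact}

\begin{theorem}[{\cite[Theorem 9]{MCW}}]\label{thm:simplex}
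Let $\newpoly{\emat}$ be a simplex, and let $c_k\le0$ for every nonextremal $\evec_k$. Then $\vct{c}\in\cnns{\emat}$ if and only if $\vct{c}\in\csage{\emat}$.
\end{theorem}

The simplex may have any dimension, nonextremal exponents may lie on its boundary, and any coefficient may be zero. The next theorem follows from Theorem \ref{thm:simplex} in the same way as in \cite{MCW}.

\begin{theorem}[{\cite[Theorem 11]{MCW}}]\label{thm:faces}
Let $F_1,\ldots,F_\ell$ be pairwise disjoint faces of $\newpoly{\emat}$ that together contain every exponent. Assume that each $F_i$ contains at most one nonextremal exponent, or is a simplex containing at most two. Then $\cnns{\emat}=\csage{\emat}$.
\end{theorem}
\begin{proof}
Let $f=\Sig(\emat,\vct{c})$ be nonnegative. Then $f=\sum_i f_{F_i}$. By Lemma \ref{lem:face}, each $f_{F_i}$ is nonnegative and has negative coefficients only at nonextremal exponents. If $f_{F_i}$ has at most one negative coefficient, it is an AGE function. Otherwise $F_i$ is a simplex and both of its nonextremal exponents have negative coefficients, so $f_{F_i}$ is SAGE by Theorem \ref{thm:simplex}.
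\end{proof}

\subsection{Proof of the simplex theorem (Theorem \ref{thm:simplex})}\label{subsec:simplexproof}

We remove each negative term by an AM/GM inequality that is tight at a minimizer. When the origin is the barycenter of the simplex, the remaining terms all have the same value at that minimizer, and this forces them to be positive.

\begin{proof}[Proof of Theorem \ref{thm:simplex}]
SAGE functions are nonnegative, so assume $f=\Sig(\emat,\vct{c})\ge0$. Let $V$ index the vertices, and translate the exponents so that $\sum_{j\in V}\evec_j=\vct{0}$. For $\epsilon\in(0,1]$ put
\[
f_\epsilon(\vct{x})=f(\vct{x})+\epsilon\sum_{j\in V}\exp(\evec_j^\intercal\vct{x}).
\]
For nonzero $\vct{s}$ in the span of the vertices, the numbers $\{\evec_j^\intercal\vct{s}\}_{j\in V}$ sum to zero and are not all zero, so one is positive. By Lemma \ref{lem:min}, $f_\epsilon$ has a minimizer $\vct{z}$.

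For each $k\notin V$, write $\evec_k=\sum_{j\in V}\lambda_{kj}\evec_j$ as a convex combination and define
\[
h_k(\vct{x})=|c_k|\,e^{\evec_k^\intercal\vct{z}}\Big(\sum_{j\in V}\lambda_{kj}\,e^{\evec_j^\intercal(\vct{x}-\vct{z})}-e^{\evec_k^\intercal(\vct{x}-\vct{z})}\Big).
\]
This is an AGE function by the weighted AM/GM inequality. Its $k^{\text{th}}$ coefficient is $c_k$, and its value and gradient vanish at $\vct{z}$. The remainder $r=f_\epsilon-\sum_{k\notin V}h_k$ therefore has the form $r(\vct{x})=\sum_{j\in V}\rho_j\,e^{\evec_j^\intercal(\vct{x}-\vct{z})}$, where
\[
\sum_{j\in V}\rho_j=f_\epsilon(\vct{z})>0
\qquad\text{and}\qquad
\sum_{j\in V}\rho_j\evec_j=\nabla f_\epsilon(\vct{z})=\vct{0}.
\]
The vertices are affinely independent, so these equations have only the solution $\rho_j=f_\epsilon(\vct{z})/|V|>0$. Thus $f_\epsilon=r+\sum_{k\notin V}h_k$ is a SAGE decomposition.

The coefficients of these summands are bounded independently of $\epsilon$. Those at a vertex $\evec_j$ are nonnegative and sum to $c_j+\epsilon$, and the others do not depend on $\epsilon$. Along some sequence $\epsilon\to0$ they all converge, and since the AGE cones are closed, the limit is a SAGE decomposition of $f$.
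\end{proof}

\end{document}
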